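\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Wilks Theorem for Neural Networks\\ with a Sharp Threshold on the Output Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

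\begin{abstract}
A natural way to test whether some inputs of a neural network matter is to fit the network with and without them and compare the residual sums of squares. This sieve quasi-likelihood ratio yields a $P$-value if its null distribution is free of the unknown regression function. We show that this Wilks phenomenon is governed by the bound $V_n$ on the $\ell_1$-norm of the output weights. For wide networks of any architecture whose metric entropy has order $u^{-p}$ with $p<2$, it holds when $n^{p/4}\ll V_n\le n^{1/p-c}$. The statistic is then asymptotically a scaled chi-squared variable with diverging degrees of freedom. For smooth symmetric errors of unknown law, a residual bootstrap calibrates it without splitting the data. For ReLU and sigmoid networks with one hidden layer and $d$ inputs, the result covers the whole Barron class. The thresholds are $n^{d/(2d+6)}$ and $n^{d/(2d+2)}$, and we prove that they cannot be lowered. Just above the threshold, a version of the test attains the minimax separation rate.
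\end{abstract}

\section{Introduction}
Neural networks (NN) have become standard regression tools in genetics and other biomedical fields. The question in these fields is often whether a given group of inputs is associated with the response after adjusting for the others. In a linear model one fits the data twice and compares the two losses. The procedure works because the null distribution of the difference does not depend on the nuisance parameters. \citet{fan2001} called this property the Wilks phenomenon and established it for several linear smoothers. It is much less clear for NN, whose hidden units are chosen from the data. Even for a fixed number of units, the likelihood ratio can diverge \citep{fukumizu2003} or have a nonstandard limit \citep{rynkiewicz2013}.

\citet{shen2022} proposed the sieve quasi-likelihood ratio (SQLR) test for NN. Their aim was a test that covers the Barron class, uses all the data and has a simple null distribution. They also suggested that an entropy bound should suffice to treat deep, convolutional and recurrent networks. However, the $\chi^2_1$ limit they state for NN does not hold. Their argument perturbs the fit along the Riesz representer of the derivative of $f\mapsto\sum_{j\le k}\int(\partial_jf)^2dP$, and under the null hypothesis this representer is zero. For a counterexample, test all inputs when the regression function is zero and the errors are standard normal. The least squares fit on a constant and $j$ fixed linearly independent units has coefficients of order $n^{-1/2}$, so it lies in their sieve with probability tending to one. The statistic therefore asymptotically dominates $\chi^2_j$ for every $j$.

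Other tests avoid the in-sample comparison of losses. \citet{horel2020} use derivatives of the fitted network. \citet{shen2021}, \citet{dai2022}, \citet{williamson2023} and \citet{lundborg2024} split the sample, and \citet{ballarin2026} study networks with random hidden weights. Closest to our work is that of \citet{han2022}. Building on \citet{chatterjee2009} and \citet{goldstein2017}, they prove normal approximations for Gaussian likelihood ratios under convex constraints. Their null hypothesis is a point, or a subspace inside a cone. For a general convex set, their centering depends on the true mean and the variance must be bounded below case by case. In NN significance testing the null hypothesis is itself a nonparametric class, so the dependence on the true mean is the main difficulty.

We determine when this dependence disappears. The answer involves the bound $V_n$ on the output weights, which we call the budget. Fitting the true function consumes a bounded part of the budget, and leaves less for fitting noise. If fitting pure noise reduces the residual sum of squares by $\nu_n$, the true function shifts the statistic by at most a multiple of $\nu_n/V_n$. We show that the standard deviation has order $\sqrt{\nu_n}$, so the shift is negligible when $V_n\gg\sqrt{\nu_n}$. For ReLU and sigmoid networks, we show that a shift of order $\nu_n/V_n$ does occur. Thus a fixed budget, which suits estimation, destroys the Wilks phenomenon, and a polynomially larger one restores it.

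Section 2 gives the general theory, including calibration by the bootstrap. Section 3 proves the sharp threshold for networks with one hidden layer, studies power, and treats deeper architectures. Section 4 discusses limitations. The results of Section 2 are proved in the supplementary materials.

\section{The Wilks Phenomenon for the Sieve Quasi-Likelihood Ratio}
We observe
$$
Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\ldots,n,
$$
with $X_i\in\cX=[-1,1]^d$. Write $X=(U,Z)$, where $U$ consists of the first $k\ge1$ inputs, which are to be tested. In this section the design points are fixed.

Let $\cD$ be a uniformly bounded class of functions on $\cX$, called units. A unit may be one neuron or an entire subnetwork. Let $\cD_0\subset\cD$ be a class of units that ignore $U$. Let $\cB$ and $\cB_0$ be the pointwise closures of the symmetric convex hulls of $\cD$ and $\cD_0$. We assume that $f_0\in B\cB$ for an unknown constant $B$, and we test
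$$
H_0:\ f_0\in B\cB_0 .
$$
The function $f_0$ may change with $n$, so our limits are uniform in $f_0$. The sieve is
$$
\mathcal F_n=\Big\{\sum_{j=1}^{r_n}\alpha_jg_j:\ g_j\in\cD,\ \sum_{j=1}^{r_n}|\alpha_j|\le V_n\Big\},\qquad r_n\ge n+1,
$$
and $\mathcal F_n^0$ is defined in the same way from $\cD_0$. The SQLR statistic is
$$
LR_n=\inf_{f\in\mathcal F_n^0}\sum_{i=1}^n(Y_i-f(X_i))^2-\inf_{f\in\mathcal F_n}\sum_{i=1}^n(Y_i-f(X_i))^2 .
$$

We identify a function with the vector of its values at the design points. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, and $G$ for a standard normal vector in $\R^n$. For a closed symmetric convex set $K\subset\R^n$ with metric projection $\Pi_K$, put
$$
D_K(y)=|y-\Pi_Ky|^2,\qquad W_K(y)=|y|^2-D_K(y)=\max_{f\in K}\{2\ip yf-|f|^2\}.
$$
Unless stated otherwise, $K=V_n\cB$ and $K_0=V_n\cB_0$. By Carath\'eodory's theorem these are the closures of the two sieves in $\R^n$. Hence
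$$
LR_n=T(Y),\qquad T=D_{K_0}-D_K=W_K-W_{K_0}.
$$
Positive constants $c,C$ do not depend on $n$ and may change from line to line. We use three conditions.

\begin{itemize}
\item[(C1)] (\textbf{Errors}) $\epsilon_i=\psi(G_i)$ for an unknown odd function $\psi\in C^2(\R)$ with $c\le\psi'\le C$ and $|\psi''|\le C$.
\item[(C2)] (\textbf{Entropy}) There are $0<p_0<p<2$ such that, for all $u>0$ and all finitely supported probability measures $Q$ on $\cX$,
$$
\log N(u,\cB,L_2(Q))\le Cu^{-p},\qquad\log N(u,\cB_0,L_2(Q))\le Cu^{-p_0}.
$$
\item[(C3)] (\textbf{Effective Dimension}) Put $a=2p/(p+2)<1$ and $\nu_n=(V_n\sqrt n)^a$. We have $V_n\ge1$, $\nu_n\le n^{1-c_0}$ for some $c_0>0$, and
$$
\E W_{v\cB}(G)\ge c(v\sqrt n)^a\qquad\text{for }n^{-1/2}\le v\le V_n .
$$
\end{itemize}

\begin{remark}
\begin{enumerate}[(i)]
\item Condition (C1) covers normal errors of unknown variance, together with a nonparametric family of symmetric laws.
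\item The bound on $\nu_n$ is equivalent to $V_n\le n^{1/p-c}$ for some $c>0$. It keeps the network from interpolating the data.
\item The last inequality in (C3) says that the entropy bound is attained at the design. The reverse inequality follows from (C2), by Lemma \ref{lem:gain}.
\end{enumerate}
\end{remark}

The following quantities describe fits to pure noise. None of them involves $f_0$:
$$
m=\E W_K(\epsilon),\quad m_0=\E W_{K_0}(\epsilon),\quad\tau=\E|\Pi_K\epsilon|^2,\quad\mu_n=m-m_0,\quad s_n^2=\Var W_K(\epsilon).
$$
Our first result is a finite-sample bound for an arbitrary architecture and design.

\begin{theorem}\label{thm:finite}
Assume (C1), $n\ge2$ and $\tau\ge1$. Then $c\tau^2/m\le s_n^2\le C\tau$. If $f_0\in tK_0$ with $0\le t\le1$, then
$$
\sup_z\Big|\PP\Big(\frac{LR_n-\mu_n}{s_n}\le z\Big)-\Phi(z)\Big|
\le C\,\frac{m\sqrt{\log n}}{\tau^{3/2}}+C\Big\{\frac{\sqrt m\,(tm+\sqrt{m_0})}{\tau}\Big\}^{1/2}.
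$$
Here $\Phi$ is the standard normal distribution function, and the constants depend only on those in (C1).
\end{theorem}

Under (C2) and (C3), both $m$ and $\tau$ have order $\nu_n$. This gives the main theorem.

\begin{theorem}[Wilks phenomenon]\label{thm:wilks}
Under (C1)--(C3), $\mu_n\asymp s_n^2\asymp\nu_n$. If $H_0$ holds and
\begin{equation}\label{eq:threshold}
V_n/n^{p/4}\to\infty,
\end{equation}
then
$$
\frac{LR_n-\mu_n}{s_n}\xrightarrow{d}\mathcal N(0,1).
$$
When $f_0=0$, this limit holds without \eqref{eq:threshold}.
\end{theorem}

Condition \eqref{eq:threshold} is the same as $\sqrt{\nu_n}=o(V_n)$. The conclusion can also be put in the form used by \citet{fan2001}: the Kolmogorov distance between the law of $(2\mu_n/s_n^2)LR_n$ and the chi-squared law with $2\mu_n^2/s_n^2\asymp\nu_n$ degrees of freedom tends to zero.

The centering $\mu_n$ depends on the error law. It must be estimated with relative error $o(\nu_n^{-1/2})$, which is close to $n^{-1/2}$ when $p$ is close to $2$. A residual bootstrap is accurate enough. Let $\tilde f$ be a least squares fit over $B_n\cB$, where $B_n=\log\log n$. Draw $\epsilon_1^*,\ldots,\epsilon_n^*$ independently and uniformly from the $2n$ numbers $\pm(Y_i-\tilde f(X_i))$. Let $\hat q_n$ be the conditional $(1-\alpha)$-quantile of $T(\epsilon^*)$, where $0<\alpha<1$. No fitted function is added to the resampled errors.

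\begin{theorem}[Calibration]\label{thm:boot}
Under (C1)--(C3), whether or not $H_0$ holds, the conditional law of $(T(\epsilon^*)-\mu_n)/s_n$ converges weakly to $\mathcal N(0,1)$ in probability. Consequently, under $H_0$ and \eqref{eq:threshold},
$$
\PP(LR_n>\hat q_n)\to\alpha .
$$
\end{theorem}

\section{Applications to Neural Networks}
We begin with two classes of single neurons, indexed by $\kappa\in\{0,1\}$:
\begin{align*}
\text{sigmoid }(\kappa=0):&\quad\cD=\{(1+e^{-\gamma^Tx-\gamma_0})^{-1}:\ \gamma\in\R^d,\ \gamma_0\in\R\},\\
\text{ReLU }(\kappa=1):&\quad\cD=\{(\gamma^Tx+\gamma_0)_+:\ |\gamma|\le1,\ |\gamma_0|\le\sqrt d\}.
\end{align*}
In $\cD_0$ the first $k$ entries of $\gamma$ vanish. Setting $U=0$ shows that $\cB_0$ contains every member of $\cB$ that ignores $U$. Every function with $\int(1+|\omega|)^{\kappa+1}|\hat f(\omega)|d\omega<\infty$ lies in a multiple of $\cB$ \citep{barron1993,siegel2024}. Put
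$$
\beta=\frac{2\kappa+1}{2d},\qquad p=\frac2{1+2\beta}=\frac{2d}{d+2\kappa+1},\qquad\text{so that }a=\frac1{1+\beta}.
$$

We first verify (C2). For Lebesgue measure the next bound is proved by \citet{siegel2024}. We adapt their multiscale argument, which goes back to \citet{ball1990}, to an arbitrary measure.

\begin{prop}\label{prop:entropy}
Both classes satisfy (C2) with this value of $p$.
\end{prop}

\begin{proof}
For $\theta=(w,b)\in S^{d-1}\times[-\sqrt d,\sqrt d]$, let $\ell_\theta(x)=w^Tx-b$ and $H_\theta=1\{\ell_\theta>0\}$. Up to a bounded affine function, each unit is a mixture of the functions $\ell_\theta^\kappa H_\theta$, with total mass at most one.

Let $Q'$ be the average of $Q$ and the uniform law on the centered ball of radius $3\sqrt d$. The distance $\int|H_\theta-H_{\theta'}|dQ'$ is at least $c|\theta-\theta'|$. Half-spaces cut $O(l^d)$ subsets out of $l$ points. By the packing lemma (\citealp{haussler1995}; \citealp[Lemma 5.14]{matousek1999}), a maximal $2^{-j}$-separated set $\Theta_j$ for this distance therefore has at most $C2^{jd}$ points. Give each point of $\Theta_j$ a nearest parent in $\Theta_{j-1}$. Approximate $\theta$ at an arbitrarily fine level and follow parents. This gives points $\theta_j\in\Theta_j$ within $2^{1-j}$ of $\theta$, and up to an arbitrarily small remainder,
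$$
\ell_\theta^\kappa H_\theta=\ell_\theta^\kappa H_{\theta_0}+\sum_{j\ge1}\ell_\theta^\kappa(H_{\theta_j}-H_{\theta_{j-1}}).
$$
The $j$th difference is supported on a set of $Q$-measure at most $C2^{-j}$, on which $|\ell_{\theta_j}|\le C2^{-j}$. The coefficients of $\ell_\theta-\ell_{\theta_j}$ are also at most $C2^{-j}$. So the $j$th term lies in the symmetric convex hull $A_j$ of $M_j=C2^{jd}$ fixed functions, each of $L_2(Q)$-norm at most $\rho_j=C2^{-jd\beta}$. After including the affine functions in $A_0$, we find that $\cB$ lies in the closure of $\sum_jA_j$.

By Maurey's sampling argument, for each integer $l\ge0$ the set $A_j$ is covered by $\binom{2M_j+l}{l}$ balls of radius $2\rho_j/\sqrt{l+1}$. Given $N=2^{id}$, take $l=N2^{4(i-j)}$ for $j\le i$ and $l=\lfloor N2^{(i-j)/2}\rfloor$ for $j>i$. Since $1/2\le d\beta\le3/2$, the radii sum to at most $CN^{-1/2-\beta}=CN^{-1/p}$. The logarithms of the cardinalities sum to at most
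$$
C\sum_{j\le i}2^{jd}(1+i-j)+C\sum_{j>i}N2^{(i-j)/2}(j-i)\le CN .
$$
This proves the bound for $\cB$. For $\cB_0$, replace $d$ by $d-k$. If $k=d$, then $\cB_0$ consists of constants and any $p_0\in(0,p)$ will do.
\end{proof}

From now on the design is random.
\begin{itemize}
\item[(C4)] The $X_i$ are i.i.d., independent of the errors, and their law $P$ has a bounded density.
\end{itemize}
We keep the standing restrictions $V_n\ge1$ and $\nu_n\le n^{1-c_0}$. Let $\cE_n$ be the event that every axis-parallel cube of volume $v\ge n^{-1+c_0/2}$ contains at most $Cnv$ design points. Chernoff's bound on a grid shows that $\PP(\cE_n)\to1$.

We need ridge functions of the kind introduced by \citet{candes1999}. Fix a real, even, nonzero Schwartz function $\chi$ whose Fourier transform is supported in $1\le|\omega|\le2$. For $1\le N\le n^{1-c_0/2}$, put $\delta=N^{-1/d}$ and
$$
\phi_\theta(x)=(n\delta)^{-1/2}\chi\big((w^Tx-b)/\delta\big).
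$$
Let $\E_\theta$ average over $\theta=(w,b)$ uniform on $S^{d-1}\times[-2\sqrt d,2\sqrt d]$.

\begin{lemma}\label{lem:ridge}
Assume (C4).
\begin{enumerate}[(i)]
\item $\phi_\theta\in CN^\beta n^{-1/2}\cB$. If the first $k$ entries of $w$ vanish, $\cB$ can be replaced by $\cB_0$.
\item On $\cE_n$, for all $\theta$ and $y$,
$$
|\phi_\theta|^2\le C,\qquad\E_\theta|\phi_\theta|^2\ge c,\qquad\E_\theta\ip{\phi_\theta}y^2\le C|y|^2/N .
$$
The same bounds hold for the inner product $n\int fg\,dP$.
\item On $\cE_n$, condition (C3) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Taylor's formula of order $\kappa$ at $-\sqrt d$ to $t\mapsto\chi((t-b)/\delta)$. The Taylor coefficients and the $L_1$-norm of the $(\kappa+1)$th derivative are at most $C\delta^{-\kappa}$. The integral remainder is a mixture of ReLU units or of step functions, and step functions are limits of sigmoid units. Finally, $\delta^{-\kappa-1/2}=N^\beta$.

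(ii) A slab of width $\delta$ meets at most $C\delta^{1-d}$ grid cubes of side $\delta$ in $\cX$, so it contains at most $Cn\delta$ design points. This gives the first bound. The second follows from $\E_\theta\phi_\theta(x)^2\ge c/n$ on $\cX$. For the third, extend the integral over $b$ to $\R$. This gives
$$
\E_\theta\ip{\phi_\theta}y^2\le\frac Cn\sum_{i,j}y_iy_j\,\Xi\Big(\frac{X_i-X_j}\delta\Big),\qquad\Xi(x)=\E_w(\chi*\chi)(w^Tx).
$$
The Fourier transform of $\Xi$ is a multiple of $\hat\chi(|\omega|)^2|\omega|^{1-d}$, so $\Xi$ is a Schwartz function. On $\cE_n$ the absolute row sums of the matrix $\Xi((X_i-X_j)/\delta)$ are thus at most $Cn\delta^d=Cn/N$. Schur's test gives the third bound. These arguments also apply with $nP$ in place of the counting measure on the design.

(iii) Take $N=(v\sqrt n)^a$ and $f=tN\,\E_\theta[\sign(\ip{\phi_\theta}G)\phi_\theta]$. For a small constant $t$, part (i) gives $f\in v\cB$. Part (ii) gives $\E\ip Gf\ge ctN$ and $|f|^2\le Ct^2N$. Hence $\E W_{v\cB}(G)\ge(2ct-Ct^2)N$, and we choose $t$ small.
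\end{proof}

We say that the Wilks phenomenon holds if, for every sequence $f_0\in\cB_0$,
\begin{equation}\label{eq:wilks}
\sup_z\big|\PP_{f_0}(LR_n\le z\mid X_1,\ldots,X_n)-\PP_0(LR_n\le z\mid X_1,\ldots,X_n)\big|\xrightarrow{p}0 .
\end{equation}
Note that $n^{p/4}$ equals $n^{d/(2d+2)}$ for the sigmoid and $n^{d/(2d+6)}$ for the ReLU.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Consider either activation, and assume (C1) and (C4).
\begin{enumerate}[(i)]
\item If $V_n/n^{p/4}\to\infty$, the conclusions of Theorems \ref{thm:wilks} and \ref{thm:boot} hold conditionally on the design, uniformly over designs in $\cE_n$. In particular, the Wilks phenomenon holds and the bootstrap test has asymptotic level $\alpha$.
\item Suppose that $k<d$, the errors are standard normal and $P$ is rotation invariant. Then the Wilks phenomenon holds if and only if $V_n/n^{p/4}\to\infty$.
\end{enumerate}
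\end{theorem}

\begin{proof}
By Proposition \ref{prop:entropy} and Lemma \ref{lem:ridge}, the theorems of Section 2 apply along every sequence of designs in $\cE_n$. This proves (i).

For necessity in (ii), pass to a subsequence on which $V_n\le Cn^{p/4}$. Then
$$
\lambda_n:=\nu_n/V_n=\sqrt n\,\nu_n^{-\beta}\ge c\sqrt{\nu_n}.
$$
Given the design, let $\Gamma(f)=\E[D_K(f+G)-D_K(G)]$. This function is convex and even and vanishes at zero, so it is nonnegative. We use the facts about $D_K$ and $W_K$ collected in Lemma \ref{lem:convex}. Convexity of $W_K$, a Gaussian change of measure and the Cauchy--Schwarz inequality give
$$
\Gamma(f)\ge|f|^2-2\E\ip f{\Pi_K(f+G)}\ge|f|^2-2e^{|f|^2/2}\big(\E\ip f{\Pi_KG}^2\big)^{1/2}.
$$
We have $\E|\Pi_KG|^2\le C\nu_n$. On $\cE_n$, Lemma \ref{lem:ridge}(ii) therefore yields
$$
\E_\theta\Gamma(\phi_\theta)\ge c-C\sqrt{\nu_n/N}.
$$
Take $N$ to be a large constant multiple of $\nu_n$, so that the right side is at least $c/2$.

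Rotating all the design points does not change $K$. Hence the mean of $\Gamma(\phi_{(w,b)})$ over the design does not depend on $w$. So this mean is at least a positive constant for some nonrandom $\theta$ whose direction $w$ is the last coordinate vector. By Lemma \ref{lem:ridge}(i), $f_0=c\lambda_n\phi_\theta$ belongs to $\cB_0$ for a small $c$. Since $c\lambda_n\ge1$ eventually, convexity gives $\E\Gamma(f_0)\ge c'\lambda_n$. On the other hand, Lemmas \ref{lem:convex}(ii) and \ref{lem:gain} give $\Gamma(f_0)\le C\lambda_n$ for every design. Thus $\Gamma(f_0)\ge c'\lambda_n/2$ on a subset of $\cE_n$ whose probability stays away from zero.

Fix designs in this subset. The function $D_K$ is convex with a $2$-Lipschitz gradient, so
$$
\tfrac14|\nabla D_K(f_0+G)-\nabla D_K(G)|^2\le D_K(f_0+G)-D_K(G)-\ip{\nabla D_K(G)}{f_0}.
$$
The last term has mean zero by symmetry. The Gaussian Poincar\'e inequality then shows that $D_K(f_0+G)-D_K(G)$ has variance at most $4\Gamma(f_0)\le C\lambda_n$. For the null fit, Lemma \ref{lem:convex}(ii) gives $\E|D_{K_0}(f_0+G)-D_{K_0}(G)|\le m_0/V_n=o(\lambda_n)$. Therefore
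$$
T(f_0+G)=T(G)-\Gamma(f_0)+o_p(\lambda_n).
$$
By the last assertion of Theorem \ref{thm:wilks}, $T(G)$ is asymptotically normal with center $\mu_n$ and scale $s_n\le C\lambda_n$. So the conditional probability of $\{LR_n\le\mu_n\}$ tends to $1/2$ under the zero function, and stays above $1/2+c$ under $f_0$. This contradicts \eqref{eq:wilks}.
\end{proof}

We turn to power. The size of the alternative is measured by
$$
\Delta^2(f_0)=\E\big(f_0(X)-\E[f_0(X)\mid Z]\big)^2 .
$$
To ensure that the null fit does not absorb a localized signal, we replace its large budget by a linear term. Divide $[-1,1]^{d-k}$ into cubes of side $2/L$, where $L=\lceil\nu_n^{1/(d-1/2)}\rceil$. Let $\cS$ be the space of functions of $Z$ that are polynomials of degree at most $\kappa$ on each cube. Put
$$
K_0'=\cS+B_n\cB_0,\qquad T'=D_{K_0'}-D_K .
$$
We reject when $T'(Y)$ exceeds the conditional $(1-\alpha)$-quantile of $T'(\epsilon^*)$. When $k=d$, the null fit is simply the sample mean.

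\begin{theorem}[Power]\label{thm:power}
Consider either activation. Assume (C1), (C4) and \eqref{eq:threshold}, and suppose that the density is bounded away from zero on $\cX$.
\begin{enumerate}[(i)]
\item The rejection probability tends to $\alpha$ under $H_0$. It tends to one if $n\Delta^2(f_0)/\sqrt{\nu_n}\to\infty$.
\item Let the errors be standard normal. For each $\alpha'>\alpha$ there is $c>0$ such that, for large $n$, every test of level $\alpha$ has power at most $\alpha'$ at some $f_0\in\cB$ with $\Delta^2(f_0)\ge cn^{p/4-1}$.
\end{enumerate}
\end{theorem}

If $V_n=\omega_nn^{p/4}$, then $\sqrt{\nu_n}=\omega_n^{a/2}n^{p/4}$. Since $\omega_n$ may diverge arbitrarily slowly, the rates in (i) and (ii) match. For the ReLU the squared separation is $n^{-(d+6)/(2d+6)}$. In every dimension this is smaller than $n^{-1/2}$, and smaller than the squared estimation rate $n^{-(d+3)/(2d+3)}$ \citep{parhi2023}.

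\begin{proof}
(i) Let $\Pi$ be the orthogonal projection onto $\cS$, let $\Pi^\perp=I-\Pi$, and let $N_0=\dim\cS\le C\nu_nn^{-c}$. Each cube has an expected count of at least $n^c$. By Bernstein's inequality, with probability tending to one, all counts have order $n/N_0$ and all Gram matrices of the rescaled local monomials are well conditioned. On this event $\max_i\Pi_{ii}\le CN_0/n$.

A hyperplane meets cubes holding at most $Cn/L$ design points. On those cubes, a step function or ReLU unit is within $CL^{-\kappa}$ of a polynomial of degree $\kappa$. On the other cubes it equals such a polynomial. Hence
$$
\sup_{g\in\cB_0}|\Pi^\perp g|\le C\sqrt n\,L^{-\kappa-1/2}\le Cn^{-c}\nu_n/V_n\le Cn^{-c}\sqrt{\nu_n}.
$$
On the design, $\cB_0$ lies within $1/n$ of the symmetric convex hull of $n^C$ such step functions or units. Let $y$ have independent centered coordinates with sub-Gaussian norms $O(\sqrt{\log n})$. A union bound gives
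\begin{equation}\label{eq:nullsmall}
B_n\sup_{g\in\cB_0}|\ip y{\Pi^\perp g}|=o_p(\sqrt{\nu_n}).
\end{equation}

For $y=\epsilon$ and $y=\epsilon^*$, the variance of $|\Pi y|^2$ is at most $n^{o(1)}N_0$. The two means differ by $O_p(N_0B_n/\sqrt n)=o_p(\sqrt{\nu_n})$, by Lemma \ref{lem:resid}. With \eqref{eq:nullsmall}, this gives in both cases
$$
T'(y)=W_K(y)-N_0\E\epsilon_1^2+o_p(\sqrt{\nu_n}).
$$
The proofs of Theorems \ref{thm:wilks} and \ref{thm:boot} show that $(W_K(y)-m)/s_n$ is asymptotically standard normal in both cases. By Lemma \ref{lem:convex}(ii), $D_K(Y)=D_K(\epsilon)+o_p(\sqrt{\nu_n})$ for every $f_0\in B\cB$. Under $H_0$, \eqref{eq:nullsmall} gives $D_{K_0'}(Y)=|\Pi^\perp\epsilon|^2+o_p(\sqrt{\nu_n})$. So $T'(Y)=T'(\epsilon)+o_p(\sqrt{\nu_n})$, which proves the claim about the level.

Under the alternative, write $f_0=g_0+e$ with $g_0=\E[f_0(X)\mid Z]$, and put $y=\epsilon+e$. Given $Z_1,\ldots,Z_n$, the vector $y$ satisfies \eqref{eq:nullsmall}. Let $g_1\in B_n\cB_0$ minimize $|\Pi^\perp(g_0-g_1)|$, and call the minimum $A$. For every $g\in B_n\cB_0$,
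$$
|\Pi^\perp(Y-g)|^2\ge|\Pi^\perp y|^2+A^2+2\ip y{\Pi^\perp(g_0-g_1)}+2\ip y{\Pi^\perp(g_1-g)} .
$$
The third term on the right is $O_p(A)$, and $A^2-O_p(A)\ge-O_p(1)$. Hence $D_{K_0'}(Y)\ge|\Pi^\perp y|^2-o_p(\sqrt{\nu_n})$. Since $e$ is bounded and $n\Delta^2\to\infty$, we have $|e|^2=(1+o_p(1))n\Delta^2$ and $\ip\epsilon{\Pi^\perp e}=O_p(|e|)$. The bound on $\Pi_{ii}$ gives $|\Pi e|^2=o_p(n\Delta^2)$. Therefore
$$
T'(Y)\ge T'(\epsilon)+(1-o_p(1))n\Delta^2-o_p(\sqrt{\nu_n}),
$$
and the power tends to one.

(ii) We use a sparse prior, as in the work of \citet{lepski1999} and \citet{ingster2003} on Besov bodies. Apply Lemma \ref{lem:ridge} with $N=n^{p/2}$, and let $S=\lfloor\sqrt N\rfloor$. For a small constant $\eta$, put
$$
f=\eta\sum_{l=1}^S\zeta_l\phi_{\theta_l},
$$
with independent random signs $\zeta_l$ and independent uniform $\theta_l$. Since $N^{1/2+\beta}=\sqrt n$, we have $f\in\cB$.

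Fix a design in $\cE_n$. For each $\theta$, the variable $\ip{\phi_\theta}f/\eta$ is a sum of bounded independent centered terms with total variance at most $CN^{-1/2}$. By Bennett's inequality, its absolute value exceeds a large constant $C_1$ with probability at most $N^{-cC_1}$. It is also $n^C$-Lipschitz in $\theta$. So the event $\mathcal A=\{\sup_\theta|\ip{\phi_\theta}f|\le2C_1\eta\}$ has prior probability tending to one. On $\mathcal A$ we have $|f|^2=\eta\sum_l\zeta_l\ip{\phi_{\theta_l}}f\le C\eta^2S$. For $f'\in\mathcal A$, it follows that
$$
\E_fe^{\ip f{f'}}=\big(\E_\theta\cosh(\eta\ip{\phi_\theta}{f'})\big)^S\le\exp(C\eta^2S|f'|^2/N)\le e^{C\eta^4}.
$$
Under the zero function, the likelihood ratio integrated over $\mathcal A$ thus has mean $1-o(1)$ and second moment at most $e^{C\eta^4}$. The average power of any level $\alpha$ test is therefore at most $\alpha+C\eta^2+o(1)$.

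It remains to check the separation. Let $\bar\phi_\theta=\phi_\theta-\E[\phi_\theta(X)\mid Z]$ and $q(\theta,\theta')=n\int\bar\phi_\theta\bar\phi_{\theta'}dP$. Suppose that $|w_1|\ge1/2$ and $|b|\le1/2$. Then $\sqrt n\phi_\theta$ has Lebesgue $L_2(\cX)$-norm at least $c$, while its average over the first coordinate is $O(\sqrt\delta)$. Since the density is bounded below, $\E_\theta q(\theta,\theta)\ge c$. Lemma \ref{lem:ridge}(ii) gives $q(\theta,\theta)\le C$ and $\E q(\theta_1,\theta_2)^2\le C/N$. So
$$
n\Delta^2(f)/\eta^2=\sum_{l,l'}\zeta_l\zeta_{l'}q(\theta_l,\theta_{l'})
$$
has mean at least $cS$ and variance at most $CS$. It exceeds $cS/2$ with prior probability tending to one, and $S\asymp n^{p/4}$.
\end{proof}

Finally, we consider other architectures. Let $g(x;\vartheta)$ be a deep, convolutional or recurrent network with $q$ parameters in a bounded box. Assume that it is bounded, and Lipschitz in $\vartheta$ uniformly in $x$. Form $\cD_0$ by setting to zero the weights attached to $U$, leaving $q_0$ parameters with $1\le q_0<q$. The exact entropy of such a class is usually unknown. An upper bound is enough if the larger model also contains an additive term in one tested input.

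\begin{corollary}\label{cor:deep}
Put $p=2q/(q+2)$. Let $\cD$ consist of the networks $g(\cdot;\vartheta)$ and the unit H\"older ball of order $1/p$ of functions of the first input. Assume (C1), and let the design be i.i.d.\ and independent of the errors. Suppose that the first input has a density bounded above and away from zero on $[-1,1]$. If $n^{p/4}\ll V_n\le n^{1/p-c}$, then the conclusions of Theorems \ref{thm:wilks} and \ref{thm:boot} hold conditionally on the design, on events of probability tending to one. The other inputs may be categorical.
\end{corollary}

\begin{proof}
A bounded class with covering numbers $O(u^{-q})$ has a convex hull of entropy $O(u^{-2q/(q+2)})$ \citep[Theorem 2.6.9]{vdv1996}. The H\"older ball has entropy $O(u^{-p})$ in the uniform norm. This gives (C2), with $p_0=2q_0/(q_0+2)$.

For (C3), take $N=\lceil(v\sqrt n)^a\rceil$ disjoint tent functions $\varphi_j$ of the first input, with width $2/N$ and height $cN^{-1/p}$. All their signed sums lie in the H\"older ball. By Chernoff's bound, with probability tending to one,
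$$
|v\varphi_j|\asymp v\sqrt n\,N^{-1/p-1/2}\asymp1
$$
for all $j$ and all $n^{-1/2}\le v\le V_n$. The function $tv\sum_j\sign(\ip G{\varphi_j})\varphi_j$ then shows that $\E W_{v\cB}(G)\ge(ct-Ct^2)N$ for $0<t\le1$. Choose $t$ small.
\end{proof}

\section{Discussion}
Two NN fitted to the same data can be compared through their training losses, provided that the budget is chosen for testing. A fixed budget lets the nuisance function move the statistic by many standard deviations. Above $n^{p/4}$ this effect vanishes, and the critical value comes from refitting both networks to resampled residuals. No model for the law of $U$ given $Z$ is needed.

The results have several limitations.
\begin{enumerate}[(i)]
\item Unlike the sieve of \citet{shen2022}, ours has at least $n+1$ units and does not restrict the inner weights of sigmoid units. We use global minimizers. Errors of size $o_p(\sqrt{\nu_n})$ in the residual sums of squares that form the statistic are harmless, but we do not show that a training algorithm achieves this accuracy. We report no numerical experiments.
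\item The errors are symmetric and identically distributed. The bound on the nuisance shift in Lemma \ref{lem:convex}(ii) is deterministic, but the normal approximation and the bootstrap use (C1).
\item Necessity of the threshold is proved for one hidden layer, normal errors and rotation invariant designs.
\item When $k<d$, optimal power is proved for the modified null fit $K_0'$. We do not know whether $LR_n$ itself has this property.
\end{enumerate}

\newpage
\section*{Supplementary Materials}
\subsection*{Proof of Theorem \ref{thm:finite}}
In the next two lemmas, $K$ is any closed symmetric convex subset of $\R^n$.

\begin{lemma}\label{lem:convex}
Let $h=\Pi_Ky$.
\begin{enumerate}[(i)]
\item $W_K$ and $D_K$ are convex and even, and $\nabla W_K=2\Pi_K$. The map $\Pi_K$ is $1$-Lipschitz, and its Jacobian satisfies $0\preceq J\preceq I$ almost everywhere. Moreover, $|h|^2\le\ip yh\le W_K(y)$, and $W_K(ty)\le t^2W_K(y)$ for $t\ge1$.
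\item If $f\in tK$ with $0\le t\le1$, then $|D_K(f+y)-D_K(y)|\le tW_K(y)$.
\item For $t>0$, $W_{tK}(y)\le|h|^2+tW_K(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two sentences of (i) are standard properties of metric projections. The projection satisfies $\ip{y-h}{g-h}\le0$ for all $g\in K$. Taking $g=0$ gives $|h|^2\le\ip yh$, and hence $\ip yh\le W_K(y)$. Also $W_K(ty)=t^2W_{K/t}(y)\le t^2W_K(y)$ for $t\ge1$.

For (ii), symmetry and convexity give $(1-t)K\subset K-f\subset(1+t)K$. Hence
$$
W_{(1-t)K}(y)\le|y|^2-D_K(f+y)\le W_{(1+t)K}(y).
$$
The quantity $2s\ip yg-s^2|g|^2$ is at least $s(2\ip yg-|g|^2)$ for $0\le s\le1$, and at most this for $s\ge1$. So the left side is at least $(1-t)W_K(y)$ and the right side is at most $(1+t)W_K(y)$.

For (iii), let $g\in K$. Then
$$
2\ip y{tg}-|tg|^2\le2t\ip{y-h}g+|h|^2\le2t\ip{y-h}h+|h|^2\le tW_K(y)+|h|^2.\qedhere
$$
\end{proof}

The next lemma bounds the variance below without any knowledge of the faces of $K$. It uses a Hermite expansion, in the spirit of \citet{houdre1995}. The use of a second order Poincar\'e inequality for projections follows \citet{goldstein2017} and \citet{han2022}.

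\begin{lemma}\label{lem:clt}
Under (C1), $c\tau^2/m\le\Var W_K(\epsilon)\le C\tau\le Cm$. If $\tau\ge1$ and $n\ge2$, the Kolmogorov distance from the standardized law of $W_K(\epsilon)$ to $\mathcal N(0,1)$ is at most $Cm\sqrt{\log n}/\tau^{3/2}$.
\end{lemma}

\begin{proof}
Put $F(G)=W_K(\psi(G_1),\ldots,\psi(G_n))$, $h=\Pi_K\epsilon$ and $\Psi=\mathrm{diag}(\psi'(G_i))$. Then
$$
\nabla F=2\Psi h,\qquad\nabla^2F=2\Psi J\Psi+2\,\mathrm{diag}(\psi''(G_i)h_i).
$$
So $\E|\nabla F|^2\asymp\tau\le m$, and the Poincar\'e inequality gives the upper bound on the variance.

Both $h_i$ and the centered variable $\psi(G_i)-cG_i$ are nondecreasing in $G_i$, so their covariance is nonnegative. Gaussian integration by parts then gives $\E\epsilon_ih_i\ge c\E G_ih_i\ge c^2\E J_{ii}$. Thus $\E\tr J\le C\E\ip\epsilon h\le Cm$. Since $\tr J^2\le\tr J$, we obtain $\E\|\nabla^2F\|_{HS}^2\le Cm$.

Let $v_j$ be the variance of the Hermite component of $F$ of degree $j\ge1$. Then
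$$
\Var F=\sum_jv_j,\qquad\E|\nabla F|^2=\sum_jjv_j,\qquad\E\|\nabla^2F\|_{HS}^2=\sum_jj(j-1)v_j .
$$
By the Cauchy--Schwarz inequality,
$$
\Var F\ge\frac{(\E|\nabla F|^2)^2}{\E|\nabla F|^2+\E\|\nabla^2F\|_{HS}^2}\ge\frac{c\tau^2}m .
$$

The second order Poincar\'e inequality \citep{chatterjee2009,nourdin2009} applies to functions of $G$ that lie in $L_4$ together with their first two weak derivatives. It bounds the Kolmogorov distance by
$$
C\,(\E|\nabla F|^4)^{1/4}\,(\E\|\nabla^2F\|_{op}^4)^{1/4}/\Var F .
$$
The vector $h$ is a $C$-Lipschitz function of $G$, so Gaussian concentration gives $\E|h|^4\le C\tau^2$. It is also odd, so each $h_i$ has mean zero and $\E\max_ih_i^4\le C\log^2n$. Since $\|\nabla^2F\|_{op}\le C(1+\max_i|h_i|)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Apply Lemma \ref{lem:convex}(ii) to $K$ and $K_0$, and the variance upper bound to $K_0$. This gives
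$$
LR_n-\mu_n=W_K(\epsilon)-m+R,\qquad\E|R|\le2tm+C\sqrt{m_0}.
$$
By Markov's inequality and the bounded normal density, adding $R$ increases the Kolmogorov distance in Lemma \ref{lem:clt} by at most $C(\E|R|/s_n)^{1/2}$. Now use $s_n\ge c\tau/\sqrt m$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:wilks}}

\begin{lemma}\label{lem:gain}
Under (C2), for every $I\subset\{1,\ldots,n\}$ and $v>0$,
$$
\E\max_{f\in v\cB}\sum_{i\in I}\{2G_if(X_i)-f(X_i)^2\}\le C\big(v\sqrt{|I|}\big)^a .
$$
The same bound holds for $\cB_0$ with exponent $a_0=2p_0/(p_0+2)<a$.
\end{lemma}

\begin{proof}
Work in $\R^I$ and put $A=v\sqrt{|I|}$. Let $M_\rho$ be the maximum of $\ip Gf$ over $f\in v\cB$ with $|f|\le\rho$. Dudley's entropy integral gives $\E M_\rho\le CA^{p/2}\rho^{1-p/2}$. If $A\le1$, take $\rho=CA$, which bounds $|f|$ on $v\cB$. The expectation in the lemma is then at most $CA\le CA^a$.

If $A>1$, take $\rho^2=A^a$, so that $\E M_\rho\le C\rho^2$. Convexity gives $\ip Gf\le M_\rho\max(1,|f|/\rho)$ on $v\cB$. The maximum in the lemma is therefore at most $2M_\rho+M_\rho^2/\rho^2$. Since $\Var M_\rho\le\rho^2$, its mean is at most $C\rho^2$.
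\end{proof}

We also record two comparisons, valid for every closed symmetric convex set $K$. The function $W_K$ is convex, and $c|G_i|\le|\epsilon_i|\le C|G_i|$. The contraction principle for random signs, Jensen's inequality and Lemma \ref{lem:convex}(i) give
\begin{equation}\label{eq:compare}
\E W_K(\epsilon)\asymp\E W_K(G),\qquad\E W_K(\xi)\le C\,\E\big[1+\max_i\xi_i^2\big]\,\E W_K(G),
\end{equation}
whenever $\xi$ has independent symmetric coordinates.

\begin{proof}[Proof of Theorem \ref{thm:wilks}]
Lemma \ref{lem:gain}, (C3) and \eqref{eq:compare} give $m\asymp\nu_n$ and $m_0=o(\nu_n)$. For fixed $t\in(0,1)$ and large $n$, Lemma \ref{lem:convex}(iii) gives
$$
\tau\ge\E W_{tK}(\epsilon)-tm\ge(ct^a-Ct)\nu_n .
$$
Since $a<1$, a small $t$ yields $\tau\ge c\nu_n$. Hence $\mu_n\asymp s_n^2\asymp\nu_n$.

Under $H_0$ and \eqref{eq:threshold}, Theorem \ref{thm:finite} applies with $t=B/V_n$. Its bound is at most
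$$
C\Big(\frac{\log n}{\nu_n}\Big)^{1/2}+C\Big(\frac{\sqrt{\nu_n}}{V_n}+\sqrt{\frac{m_0}{\nu_n}}\Big)^{1/2}.
$$
This tends to zero, because $\nu_n\ge n^{a/2}$ and $\sqrt{\nu_n}=o(V_n)$. If $f_0=0$, take $t=0$, which removes the term $\sqrt{\nu_n}/V_n$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:boot}}
We compare the true and resampled error laws through their integrated tails. Write $\E^*$ for expectation given the data, and put
$$
\bar F(x)=\PP(|\epsilon_1|>x),\qquad\Lambda(x)=\E^*(\epsilon_1^*-x)_+-\E(\epsilon_1-x)_+ .
$$
Both laws are symmetric, so $\Lambda$ is even. Let $x_n=\lceil C_1\sqrt{\log n}\rceil$ for a large constant $C_1$.

\begin{lemma}\label{lem:resid}
Under (C1) and (C2), $\E^*\epsilon_1^{*2}=\E\epsilon_1^2+O_p(B_n/\sqrt n)$. With probability tending to one, all residuals are at most $x_n$ in absolute value, and
$$
\sup_{j-1\le|x|\le j}|\Lambda(x)|\le n^{o(1)}\sqrt{\bar F(j)/n},\qquad j=1,\ldots,x_n .
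$$
\end{lemma}

\begin{proof}
For large $n$ the residual vector is $\epsilon+e$ with $e=f_0-\tilde f\in2B_n\cB$, so $\max_i|e_i|\le CB_n$. The least squares property and Dudley's integral give
$$
|e|^2\le2|\ip\epsilon e|=O_p(B_n\sqrt n).
$$
The claims about the second moment and the largest residual follow.

The inverse of $\psi$ is Lipschitz, and $B_n\sqrt{\log n}=o(\log n)$. So, uniformly in $j\le x_n$, the following are all at most $n^{o(1)}\bar F(j)$: the probability of the region $\{|x|\ge j-1-CB_n\}$ under the error law, the second moment over this region, and the supremum of the error density on it.

Fix $j$, and consider the sums $\sum_i(\pm\epsilon_i+g_i-x)_+$ indexed by $g\in2B_n\cB$ and $x\in[j-1,j]$. Only the indices in $I=\{i:|\epsilon_i|\ge j-1-CB_n\}$ contribute. Apply symmetrization, and then contraction and Dudley's integral conditionally on $\epsilon$. The expected supremum of the absolute centered sums is at most
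$$
C\,\E\Big[(B_n+x_n)\sqrt{|I|}+\Big(\sum_{i\in I}\epsilon_i^2\Big)^{1/2}\Big]\le n^{o(1)}\sqrt{n\bar F(j)} .
$$
By Markov's inequality, a bound of this form holds for all $j\le x_n$ with probability tending to one. For the means, Taylor's formula gives, for each fixed $g$,
$$
0\le\frac1{2n}\sum_i\E\big[(\epsilon_i+g_i-x)_++(\epsilon_i-g_i-x)_+-2(\epsilon_i-x)_+\big]\le n^{o(1)}\bar F(j)\frac{|g|^2}n .
$$
Insert $g=e$ and use $|e|^2=O_p(B_n\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:swap}
Assume (C1)--(C3), and let $K'$ be $K$ or $K_0$. On the event of Lemma \ref{lem:resid},
$$
\sup_z\big|\E^*(W_{K'}(\epsilon^*)-z)_+-\E(W_{K'}(\epsilon)-z)_+\big|=o(\sqrt{\nu_n}).
$$
\end{lemma}

\begin{proof}
Fix the data and $z$, and put $H=(W_{K'}-z)_+$. For $0<t<1$, let the coordinates of $\xi$ be independent, each drawn from the resampling law with probability $t$ and from the error law otherwise. Put $h=\Pi_{K'}\xi$. Then $2h\,1\{W_{K'}(\xi)>z\}$ is a subgradient of $H$ at $\xi$. By \eqref{eq:compare} and Lemma \ref{lem:gain},
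$$
\E|h|^2\le\E W_K(\xi)\le C\nu_n\log n .
$$

Let $g_i(x)$ be the mean of $H(\xi)$ when $\xi_i$ is replaced by $x$. This function is convex and even. Let $M_t=\sum_ig_i'$, using right derivatives. The two laws have the same mean, so integrating by parts twice gives
\begin{equation}\label{eq:interp}
\frac d{dt}\E H(\xi)=\sum_i\{\E^*g_i(\epsilon_1^*)-\E g_i(\epsilon_1)\}=\int\Lambda\,dM_t .
\end{equation}
The measure $dM_t$ is nonnegative and gives mass $2M_t(x)$ to $[-x,x]$. We bound $M_t(x)$ for $x>0$ in two ways.

First, $\Pi_{K'}$ is $1$-Lipschitz, so $g_i'(x)\le2\E(|h_i|+|x-\xi_i|)$. Since $|h|\le|\xi|$,
\begin{equation}\label{eq:M1}
M_t(x)\le Cn(x+x_n).
\end{equation}

Second, let $I$ consist of the indices drawn from the error law for which $|\xi_i|>x$. Each index belongs to $I$ with probability $\varrho=(1-t)\bar F(x)$. Given $I$, the signs $\zeta_i=\sign\xi_i$, $i\in I$, are independent and uniform. Monotonicity of subgradients gives
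$$
\varrho M_t(x)\le2\,\E\Big|\sum_{i\in I}\zeta_ih_i\Big| .
$$
Since $\pm\varrho^{a/4}h\in K$,
$$
2\Big|\sum_{i\in I}\zeta_ih_i\Big|\le\varrho^{-a/4}\max_{f\in K}\sum_{i\in I}(2\zeta_if_i-f_i^2)+\varrho^{a/4}|h|^2 .
$$
By Lemma \ref{lem:gain}, \eqref{eq:compare} and Jensen's inequality, the maximum has mean at most $C\nu_n\varrho^{a/2}$. Hence $M_t(x)\le C\nu_n\varrho^{a/4-1}\log n$, and
\begin{equation}\label{eq:M2}
\int_0^1M_t(x)\,dt\le C\nu_n\bar F(x)^{a/4-1}\log n .
\end{equation}

Now integrate \eqref{eq:interp} over $t$. For $|x|>x_n$ we have $|\Lambda(x)|\le Ce^{-cx^2}$. By \eqref{eq:M1}, this range contributes $O(1)$ when $C_1$ is large. By Lemma \ref{lem:resid}, \eqref{eq:M1} and \eqref{eq:M2}, the range $j-1\le|x|\le j$ contributes at most
$$
n^{o(1)}\min\Big\{\sqrt{n\bar F(j)},\ \nu_nn^{-1/2}\bar F(j)^{a/4-1/2}\Big\}\le n^{o(1)}\sqrt{\nu_n}\,(\nu_n/n)^{a/8}.
$$
Here we use the first term if $\bar F(j)\le(\nu_n/n)^{1+a/4}$, and the second otherwise. There are $x_n$ such ranges and $\nu_n/n\le n^{-c_0}$, which proves the lemma.
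\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Work on the event of Lemma \ref{lem:resid}. The variable $(W_K(\epsilon)-m)/s_n$ has variance one and converges in law to $\mathcal N(0,1)$. With Lemma \ref{lem:swap} and $s_n\asymp\sqrt{\nu_n}$, this gives for every $z$
$$
\E^*\Big(\frac{W_K(\epsilon^*)-m}{s_n}-z\Big)_+\to\E(G_1-z)_+ .
$$
These functions of $z$ are convex and the limit is differentiable, so their one-sided derivatives converge. Thus the conditional law of $(W_K(\epsilon^*)-m)/s_n$ converges to $\mathcal N(0,1)$.

For $w\ge0$ we have $|w-m_0|=2(w-m_0)_+-w_++m_0$. Lemma \ref{lem:swap} for $K_0$, at $z=m_0$ and $z=0$, therefore gives
$$
\E^*|W_{K_0}(\epsilon^*)-m_0|\le C\sqrt{m_0}+o(\sqrt{\nu_n})=o(s_n).
$$
This proves the first assertion, and hence $(\hat q_n-\mu_n)/s_n\to\Phi^{-1}(1-\alpha)$ in probability. The second assertion now follows from Theorem \ref{thm:wilks}.
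\end{proof}

\end{document}
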